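# Asymptotic Efficiency of Weighted Conformal HPD Sets under Multivalued Treatments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Li and Zhao showed that weighted conformal prediction sets for counterfactual outcomes converge to the optimal highest predictive density (HPD) set and are asymptotically conditionally valid. Their argument passes through the consistency of a weighted empirical quantile and of an estimated density threshold. We give a short proof that analyzes neither quantity. The test outcome is covered exactly when a certain weighted average is nonnegative. By the law of large numbers, this average converges to a variable whose sign decides membership in the optimal set. The proof uses no derivative bounds on the distribution of density values. We also prove the required consistency of the KuLSIF weights directly, without entropy bounds and without assuming that the density ratio lies in the kernel space.

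## 1. Introduction

Choosing among several treatments for one individual requires predicting outcomes that are never observed. Lei and Candès [1] treated this as prediction under covariate shift and applied the weighted conformal method of Tibshirani et al. [2]. For multimodal outcomes, the natural target is the highest predictive density (HPD) set. Izbicki et al. [3] introduced HPD-split and proved that it converges to this set under i.i.d. sampling. Ge et al. [4, Theorem 1] extended that result to multivalued treatments, with density ratios estimated by kernel unconstrained least-squares importance fitting (KuLSIF) [5]. Their theorem is the subject of this article.

Several works treat neighboring questions. Without covariate shift, Angelopoulos et al. [6, Chapter 5] derive asymptotic optimality from consistent scores, Laplante [7] compares conformal and oracle sets generated by a common base score, and Ohn [8] obtains rates for HPD-split under smoothness and margin conditions. Under covariate shift, Min et al. [9] bound conditional miscoverage, and Pournaderi [10] derives process limits for a fixed score. To our knowledge, the only earlier proof of the theorem considered here is the one in [4]. Its length comes from two tasks:

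- **Locating the conformal threshold.** The calibration sample is divided into accurately and inaccurately scored observations. Several weighted empirical distribution functions are then compared, using a uniform law of large numbers, and inverted [4, Lemmas 5 and 6].

- **Converting the threshold into a set.** The estimated distribution function of density values is shown to converge uniformly and is inverted in turn. Derivative bounds control this inverse and the mass near the resulting density level [4, Lemmas 3 and 4 and the proof of Theorem 1].

We avoid both tasks by studying the weighted rank of the test score. The closest precedent is Dümbgen et al. [11, Theorem 3.1]. They showed that unweighted rank p-values for classification converge to oracle p-values when the test statistic has a limit in probability with a continuous distribution. The correspondence between weighted conformal sets and weighted p-values is also known [12], and the centering that removes the normalizing denominator appears in [10, Lemma 2.1]. Combining these ideas gives two contributions:

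- **A proof without quantile analysis.** Both conclusions of the theorem follow from one level-set inclusion and the inequalities of Chebyshev and Markov. Consistency of the score is needed at only two random points.

- **Fewer conditions.** Continuity of the distribution of density values replaces its differentiability and two-sided derivative bounds. A leave-one-out argument replaces the empirical process theorem that [4] quotes for the weights.

Section 2 fixes the setting, Section 3 states the procedure and the results, and Section 4 concludes. The Appendix contains all proofs.

## 2. Background

### 2.1. Potential Outcomes and the Prediction Problem

We observe $n$ i.i.d. units, each with covariates $X\in\mathcal X\subset\mathbb R^d$, a treatment $T\in\{1,\dots,K\}$ and an outcome $Y\in\mathcal Y\subset\mathbb R$. The potential outcome under treatment $s$ is $Y(s)$. Assumptions are numbered as in [4].

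**Assumption 1** (SUTVA): Units do not interfere with one another, and $Y=Y(T)$.

**Assumption 2** (Unconfoundedness): Each $Y(s)$ is independent of $T$ given $X$.

**Assumption 3** (Positivity): Each $P(T=s\mid X)$ lies strictly between 0 and 1.

Fix treatments $a\ne t$ and a level $\alpha\in(0,1)$. A new unit receives treatment $t$, and we want a set that contains $Y_{n+1}(a)$ with probability $1-\alpha$. Subtracting the observed $Y_{n+1}(t)$ turns it into a set for the individual treatment effect. We write
$$(X_0,Y_0)=(X_{n+1},Y_{n+1}(a)),$$
and all probabilities below are conditional on $T_{n+1}=t$.

### 2.2. Covariate Shift and Importance Weights

Assumptions 1–3 ensure that $Y(a)$ has the same conditional density $f(y|x)$ in groups $a$ and $t$. The covariate laws $P_a=P_{X|T=a}$ and $P_t=P_{X|T=t}$ may differ. Weighted conformal prediction corrects for this with an estimate $\hat w\ge0$ of $w=\mathrm dP_t/\mathrm dP_a$, whose error we denote by
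$$\Delta_w=\int|\hat w-w|\,\mathrm dP_a .$$

## 3. Methodology and Theory

### 3.1. The Weighted Conformal Procedure

The procedure of [4] has four steps. Integrals in $y$ are taken over $\mathcal Y$.

- **Step 1 (Fitting):** Split group $a$ into $n_a$ training observations and $m$ calibration observations $(X_1,Y_1),\dots,(X_m,Y_m)$. Let $\mathcal F$ consist of the training observations and the $n_t$ covariate vectors of group $t$. Compute $\hat f$ and $\hat w$ from $\mathcal F$.

- **Step 2 (Scoring):** Put
$$V(x,y)=\int_{\{y':\,\hat f(y'|x)\le\hat f(y|x)\}}\hat f(y'|x)\,\mathrm dy' ,$$
and write $V_i=V(X_i,Y_i)$ and $W_i=\hat w(X_i)$ for $0\le i\le m$. The score $V_0$ is unobserved.

- **Step 3 (Calibration):** Let $\hat q=\inf\{v:\hat G(v)\ge\alpha\}$, where $\hat G$ is the distribution function of
$$\frac{W_0\,\delta_{-\infty}+\sum_{i=1}^mW_i\,\delta_{V_i}}{\sum_{i=0}^mW_i}.$$
If all the weights vanish, $\hat q$ may be defined arbitrarily.

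- **Step 4 (Prediction):** Return $\hat C_{aw}(X_0)=\{y:V(X_0,y)\ge\hat q\}$.

The sizes $n_a,n_t,m$ are treated as given. They tend to infinity with $n$, at arbitrary relative rates.

### 3.2. Density Ratio Estimation in an RKHS

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) on $\mathcal X$ of the kernel $k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$, with $\sigma$ fixed. The covariates in $\mathcal F$ form two independent i.i.d. samples, $x_1,\dots,x_{n_a}$ from $P_a$ and $x'_1,\dots,x'_{n_t}$ from $P_t$. The KuLSIF estimate is $\hat w=\max\{\hat g,0\}$, where $\hat g$ minimizes
$$\hat J(g)=\frac1{2n_a}\sum_{j=1}^{n_a}g(x_j)^2-\frac1{n_t}\sum_{l=1}^{n_t}g(x'_l)+\frac\lambda2\|g\|_{\mathcal H}^2$$
over $\mathcal H$.

**Lemma 1.** *Suppose that $\mathcal X$ is compact, $w\le c$ for a constant $c$, and the deterministic sequence $\lambda$ satisfies*
$$\lambda\to0,\qquad \lambda\,(n_a\wedge n_t)\to\infty. \tag{1}$$
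*Then $\mathbb E\Delta_w\to0$.*

The proof is in Appendix A.1. Ge et al. obtain $\Delta_w=o_p(1)$ from [5, Theorem 2], which also gives a rate. That result requires $w\in\mathcal H$, an entropy bound, $\lambda\to0$, and $\lambda^{-1}=O((n_a\wedge n_t)^{1-\delta})$ for a suitable $\delta>0$. Their tuning therefore satisfies (1).

### 3.3. The HPD Set and Asymptotic Efficiency

The distribution function of $f(Y(a)|x)$ given $X=x$ is
$$H(z|x)=\int_{\{y:\,f(y|x)\le z\}}f(y|x)\,\mathrm dy .$$
Let $q_\alpha(x)$ be its $\alpha$-quantile. The optimal HPD set is $C^*_\alpha(x)=\{y:f(y|x)>q_\alpha(x)\}$. We need only the following parts of Assumptions 4–8 in [4].

**Assumption 4:** The calibration pairs are i.i.d. with law $P_a(\mathrm dx)f(y|x)\,\mathrm dy$, and the test pair has law $P_t(\mathrm dx)f(y|x)\,\mathrm dy$. The calibration sample, the test pair and $\mathcal F$ are independent, as follows from the sampling and splitting scheme.

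**Assumption 5:** $P_t\ll P_a$, and $w\le c$ holds $P_a$-almost everywhere for a constant $c$.

**Assumption 6:** For some deterministic $\eta_n\to0$, the event $\sup_{x,y}|\hat f(y|x)-f(y|x)|\le\eta_n$ has probability tending to one.

**Assumption 7:** $H(\cdot|x)$ is continuous for each $x$.

**Assumption 8:** $\mathcal X$ and $\mathcal Y$ are compact.

In [4], Assumption 6 also places $f$ in a Gaussian RKHS. Assumption 7 there also requires $H(\cdot|x)$ to be differentiable, with derivative uniformly bounded above and away from zero near $q_\alpha(x)$. The following statement thus contains Theorem 1 of [4].

**Theorem 1 (Asymptotic Efficiency).** *Let Assumptions 4–8 hold. Let $\hat w$ be the KuLSIF estimate tuned as in (1), or any other nonnegative estimate computed from $\mathcal F$ with $\Delta_w=o_p(1)$. Then*
$$\mathbb P\big(Y_0\in C^*_\alpha(X_0)\,\triangle\,\hat C_{aw}(X_0)\big)=o(1), \tag{2}$$
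*where $\triangle$ is the symmetric difference, and*
$$\mathbb P\big(Y_0\in\hat C_{aw}(X_0)\mid X_0\big)=1-\alpha+o_p(1). \tag{3}$$
*Eq. (3) also holds when the probability is further conditioned on $\mathcal F$ and the calibration sample.*

Uniform consistency of $\hat f$ is a hypothesis of the theorem, both here and in [4]. We do not revisit the separate question of verifying it for a particular estimator. The proof does not require $\hat f$ to be nonnegative or to integrate to one, and it allows ties among the scores.

## 4. Conclusion

Asymptotic efficiency of weighted HPD-split reduces to the law of large numbers for one average. Ties among the oracle scores are the only obstruction to this reduction, and continuity of $H$ excludes them. Like the original theorem, the result is qualitative. Rates of convergence would call for quantitative conditions, such as the margin conditions of [8].

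## Appendix: Proof of Theorem 1

Take the calibration pairs to be the first $m$ terms of one i.i.d. sequence, and use the same test pair for all $n$. The oracle scores
$$U_i=H\big(f(Y_i|X_i)\,\big|\,X_i\big),\qquad i\ge0,$$
are then independent and do not depend on $n$. As observed in [3], continuity of $H(\cdot|x)$ makes $U_i$ uniform on $(0,1)$ given $X_i$. Since $H(\cdot|x)$ is nondecreasing, $H(q_\alpha(x)|x)=\alpha$ and $\mathbb P(U_0=\alpha)=0$, we have almost surely
$$Y_0\in C^*_\alpha(X_0)\iff U_0-\alpha>0. \tag{4}$$

We use two elementary lemmas. The second rests on a standard inclusion for plug-in level sets, a version of which also appears in [4].

**Lemma 2.** *If $Z_n\to Z$ in probability and $\mathbb P(Z=0)=0$, then $Z_n$ and $Z$ have the same nonzero sign with probability tending to one.*

**Proof.** For any $\varepsilon>0$, the probability of failure is at most $\mathbb P(|Z|\le\varepsilon)+\mathbb P(|Z_n-Z|>\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

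**Lemma 3.** *For $i=0,1$, $V_i\to U_i$ in probability.*

**Proof.** Suppress $X_i$ from the notation, and put $z=f(Y_i)$ and $A=\{y:\hat f(y)\le\hat f(Y_i)\}$. On the event in Assumption 6,
$$\{y:f(y)\le z-2\eta_n\}\subseteq A\subseteq\{y:f(y)\le z+2\eta_n\}.$$
Hence both $\int_Af$ and $U_i=H(z)$ lie between $H(z-2\eta_n)$ and $H(z+2\eta_n)$. Since $V_i=\int_A\hat f$, on that event
$$|V_i-U_i|\le\eta_n\,\mathrm{Leb}(\mathcal Y)+H(z+2\eta_n)-H(z-2\eta_n).$$
By Assumptions 7 and 8, the right side tends to zero for every value of $(X_i,Y_i)$. $\square$

**Proof of Theorem 1.** We have $\Delta_w=o_p(1)$, by hypothesis or by Lemma 1. Define
$$S=\frac1m\sum_{i=0}^m\hat w(X_i)\big\{\mathbb I(V_i\le V_0)-\alpha\big\},\qquad S^*=\frac1m\sum_{i=0}^mw(X_i)\big\{\mathbb I(U_i\le U_0)-\alpha\big\}.$$
If $S\ne0$, the weights do not all vanish, and $S$ is a positive multiple of $\hat G(V_0)-\alpha$. Here the term $i=0$ accounts for the atom at $-\infty$. Since $V_0\ge\hat q$ if and only if $\hat G(V_0)\ge\alpha$, on the event $S\neq0$ we have
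$$Y_0\in\hat C_{aw}(X_0)\iff S>0. \tag{5}$$
By (4), (5) and Lemma 2, Eq. (2) follows once we show that $S\to U_0-\alpha$ in probability.

Given $(X_0,Y_0)$, the summands of $S^*$ with $i\ge1$ are i.i.d. and bounded in absolute value by $c$. Their mean is $U_0-\alpha$, because $U_i$ is uniform given $X_i$ and $\mathbb Ew(X_i)=1$. The term $i=0$ contributes at most $c/m$. Chebyshev's inequality gives $S^*=U_0-\alpha+o_p(1)$.

Next, put $D_i=|\mathbb I(V_i\le V_0)-\mathbb I(U_i\le U_0)|$. Then
$$|S-S^*|\le\frac1m\sum_{i=0}^m|\hat w(X_i)-w(X_i)|+\frac cm\sum_{i=1}^mD_i .$$
Since $P_t\le cP_a$, the first term has conditional mean at most $(1+c/m)\Delta_w=o_p(1)$ given $\mathcal F$. By symmetry, the second term has mean $c\,\mathbb P(D_1=1)$. Lemma 3 shows that $V_1-V_0$ converges in probability to $U_1-U_0$, which is almost surely nonzero, so $\mathbb P(D_1=1)\to0$ by Lemma 2. Markov's inequality, applied conditionally for the first term, gives $S-S^*=o_p(1)$. This proves (2).

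Conditional validity follows as in [3]. By (4), $\mathbb P(Y_0\in C^*_\alpha(X_0)\mid X_0)=1-\alpha$, and therefore
$$\mathbb E\,\Big|\mathbb P\big(Y_0\in\hat C_{aw}(X_0)\mid X_0\big)-(1-\alpha)\Big|\le\mathbb P\big(Y_0\in C^*_\alpha(X_0)\,\triangle\,\hat C_{aw}(X_0)\big)\to0 .$$
This proves (3). The same inequality holds with $\mathcal F$ and the calibration sample added to the conditioning, because they are independent of the test pair. $\square$

### A.1. Proof of Lemma 1

This subsection replaces the result that [4] quotes from [5]. We bound the error at the training points and then pass to a new point by leave-one-out stability, a technique taken from [13, 14]. The one external result is that the Gaussian RKHS on a compact set $\mathcal X\subset\mathbb R^d$ is uniformly dense in $C(\mathcal X)$ [15], and hence dense in $L_2(P_a)$. If $w\in\mathcal H$, as in [4], one can take $g=w$ below and omit this result.

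Write $k_x=k(\cdot,x)$, so that $\|k_x\|_{\mathcal H}=1$ and $\sup|g|\le\|g\|_{\mathcal H}$. Put
$$\|g\|_{n_a}^2=\frac1{n_a}\sum_jg(x_j)^2,\qquad \xi=\frac1{n_t}\sum_lk_{x'_l}-\frac1{n_a}\sum_jw(x_j)k_{x_j}.$$
The two averages in $\xi$ are independent and have the same mean. Since $\mathbb Ew(x_1)^2\le c$, we get $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_{\mathcal H}^2\le1/n_t+c/n_a$. Expanding the square gives
$$2\hat J(g)+\|w\|_{n_a}^2=\|g-w\|_{n_a}^2-2\langle\xi,g\rangle_{\mathcal H}+\lambda\|g\|_{\mathcal H}^2 ,$$
and the last two terms sum to at least $-\|\xi\|^2_{\mathcal H}/\lambda$. For any fixed $g\in\mathcal H$, the inequality $\hat J(\hat g)\le\hat J(g)$ thus yields
$$r_n^2:=\mathbb E\|\hat g-w\|_{n_a}^2\le\|g-w\|_{L_2(P_a)}^2+\lambda\|g\|_{\mathcal H}^2+\frac1\lambda\Big(\frac1{n_t}+\frac c{n_a}\Big).$$
The last two terms vanish in the limit by (1), and the first can be made arbitrarily small by the choice of $g$. Hence $r_n\to0$. By symmetry and the Cauchy–Schwarz inequality, $\mathbb E|\hat g(x_1)-w(x_1)|\le r_n$.

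Let $\hat g_-$ minimize $\hat J(g)-g(x_1)^2/(2n_a)$. This objective does not involve $x_1$, is $\lambda$-strongly convex, and has gradient $-\hat g(x_1)k_{x_1}/n_a$ at $\hat g$. Consequently,
$$\sup|\hat g-\hat g_-|\le\|\hat g-\hat g_-\|_{\mathcal H}\le b_n:=\frac{|\hat g(x_1)|}{n_a\lambda},\qquad \mathbb Eb_n\le\frac{1+r_n}{n_a\lambda}\to0 .$$
Truncation at zero does not increase the distance to $w\ge0$, and $x_1\sim P_a$ is independent of $\hat g_-$. Therefore
$$\mathbb E\Delta_w\le\mathbb E\int|\hat g_--w|\,\mathrm dP_a+\mathbb Eb_n=\mathbb E|\hat g_-(x_1)-w(x_1)|+\mathbb Eb_n\le r_n+2\,\mathbb Eb_n\to0. \qquad\square$$
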